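# High-Dimensional Optimality of Split Ensemble Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to train a classifier is to split the sample, fit a Least Squares Support Vector Machine (LSSVM) on each part, and combine the results. Random Matrix Theory predicts the error of such ensembles, but not whether some other method would do better. We settle this for two Gaussian classes with an unknown common covariance, in dimension $d$ proportional to the sample size. The competitors are all protocols that exchange $o(d^2)$ bits in a fixed number of rounds, with unlimited computation and arbitrary nonlinear output. For a general covariance spectrum and every communication schedule, we find the exact limiting minimax error. It is attained by signed combinations of warm-started LSSVMs. In one round, either the nearest-centroid rule is already optimal, or every additional split strictly increases the optimal error, which converges to that of the nearest-centroid rule.

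## 1 INTRODUCTION

Training one model on each part of a sample and averaging is among the simplest ensemble methods. It is also the default when the parts are stored on different machines. If the dimension $d$ is comparable to the sample size $n$, its error can be computed with Random Matrix Theory (RMT). Tiomoko et al. (2025) do so for LSSVMs and use the result to choose the number $m$ of parts and the regularization. In their experiments, more parts can help under an identity covariance, yet hurt under a Toeplitz covariance.

Such formulas compare members of one family. They do not say whether a loss is caused by splitting or merely by averaging. Each part could also report curvature information, sketches or synthetic examples, and the reports could be combined by any algorithm. *What is the smallest error that can be reached from split data? Does an ensemble reach it?*

We answer both questions for every communication budget of smaller order than the size of a covariance matrix.

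**Contributions.**

1. **Exact optimal error.** For every schedule, we identify the limiting minimax error over all protocols with $o(d^2)$ bits. It is given by an explicit quadratic program in the spectral moments of the data.
2. **Optimality of ensembles.** Signed combinations of LSSVMs, each regularized towards earlier ones, come arbitrarily close to this error with $O(d\log d)$ bits.
3. **The price of splitting.** For one round, a variational formula shows exactly when splitting is harmless and quantifies the loss otherwise.
4. **The value of local training.** With $m$ parts and $T$ rounds, no protocol improves on the best combination of $T$ pooled gradient steps by more than $O(1/m)$.

**Relation to prior work.** Existing exact analyses of split estimators concern specified algorithms. The lower bounds reviewed below hold up to constant factors, or restrict the algorithm. The main obstacle here is the unknown covariance. It has order $d^2$ parameters and makes the parts strongly dependent. Revealing it would restore independence, but would also make splitting harmless.

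**Takeaway.** In this model, a better aggregator cannot repair the loss caused by splitting. That takes more rounds or order $d^2$ bits.

Section 2 reviews the literature and Section 3 sets up the model. Section 4 states the main theorem, Section 5 draws its consequences, and Section 6 concludes. Proofs are in the supplement.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[A,B]=AB-BA$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the standard normal distribution function. The divided difference of a polynomial $g$ is $g[s_0,\dots,s_r]$. Constants $C$ do not depend on $d$.

## 2 RELATED WORK

**Exact analyses of ensembles.** Dobriban and Sheng (2020) find the optimal weights for one-shot distributed ridge regression. Patil and Du (2023) and Koriyama et al. (2024) treat overlapping subsamples. Ramchandran and Mukherjee (2026) compare pooling with ensembling under covariate shift, and Schnoor et al. (2026) analyze a federated least-squares classifier. For a single sample, Lolas (2020) optimizes discriminant analysis over spectral shrinkage rules.

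**Communication and memory lower bounds.** Zhang et al. (2013) and Braverman et al. (2016) obtain minimax rates under bit constraints. Dagan et al. (2019), Sharan et al. (2019) and OpenAI (2026) prove limitations of subquadratic memory in linear problems.

The closest converse results are those of Arjevani and Shamir (2015). Their multi-round bounds assume that iterates lie in a prescribed linear span. Their unrestricted bound covers one round and holds up to constants. Both use worst-case local objectives, and they ask for multi-round bounds without structural assumptions.

**Reductions to canonical algorithms.** Celentano et al. (2020) reduce first-order methods to message passing. Chewi et al. (2023) reduce adaptive matrix-vector queries to block Krylov methods. Both restrict how the data are accessed.

**Tools.** Supplement B is a round-elimination argument in the spirit of Nisan and Wigderson (1993). It builds on the observation, also used by Arjevani and Shamir, that a short message cannot describe a matrix in a direction unknown to the sender. The derivative in Supplement C is a version of the liberation gradient of Voiculescu (1999), and the way we bound it is modeled on Dabrowski (2010). The basis in Supplement F is the limiting counterpart of the unbiased chain statistics of Kong and Valiant (2018).

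**Contrast with our work.** Our converse has the exact constant, allows arbitrary messages, and holds for randomly partitioned data with unknown covariance. In this model, it shows that the linear-span assumption costs nothing.

## 3 PRELIMINARIES

### 3.1 LSSVM with a warm start

Machine $j\in[m]$ holds a block of $n_j$ examples, with features $X_j\in\mathbb R^{d\times n_j}$ and labels $y_j\in\{\pm1\}^{n_j}$. Put $\hat\mu_j=X_jy_j/n_j$ and $C_j=X_jX_j^\top/n_j$. For $\lambda>0$ and $w_0\in\mathbb R^d$, let
$$
w_j(\lambda,w_0)=\arg\min_w\Big\{\tfrac1{n_j}\|y_j-X_j^\top w\|^2+\lambda\|w-w_0\|^2\Big\}=(C_j+\lambda I)^{-1}(\hat\mu_j+\lambda w_0).\tag{1}
$$
The usual LSSVM has $w_0=0$.

### 3.2 Protocols and stacked ensembles

A *schedule* is a list $\mathcal J=(J_1,\dots,J_T)$ of nonempty subsets of $[m]$. In round $t$ of a *protocol*, the machines in $J_t$ simultaneously write messages of prescribed lengths on a public board. A message is any measurable function of the sender's block, the earlier rounds, and a shared random seed. At the end, any measurable classifier $h:\mathbb R^d\to\{\pm1\}$ is chosen from the board and the seed. We write $B$ for the total number of bits.

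To *post* a vector is to project it onto a ball of large constant radius and write its coordinates to precision $1/d$. This takes $O(d\log d)$ bits.

In a *stacked LSSVM ensemble*, each speaker posts finitely many vectors (1). Each $w_0$ is a fixed linear combination of vectors from earlier rounds. The output is $h(x)=\operatorname{sign}(w^\top x)$, where $w$ is a fixed linear combination of all posted vectors. Coefficients may be negative. For $T=1$, this is a weighted sum of ordinary LSSVMs with several values of $\lambda$.

### 3.3 High-dimensional regime and data assumptions

The examples are independent. Each has a uniform label $y\in\{\pm1\}$ and features $x\sim\mathcal N(y\mu,\Sigma)$, where
$$
\mu=O\mu_0,\qquad \Sigma=O\Sigma_0O^\top .
$$
The orthogonal matrix $O$ is unknown. A protocol may depend on $(\mu_0,\Sigma_0)$, which only strengthens the lower bound. Its error $\epsilon(O)$ is the probability of misclassifying a fresh example.

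**Assumption 3.1 (Proportional growth).** The number $m$ and the schedule are fixed, and $d/n_j\to\gamma_j\in(0,\infty)$ as $d\to\infty$.

**Assumption 3.2 (Spectrum and signal).** The eigenvalues of $\Sigma_0$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. There are a probability measure $\nu$ and a bounded function $\varphi\ge0$ such that, for all integers $p\ge0$,
$$
\tfrac1d\operatorname{Tr}\Sigma_0^p\to a_p:=\int s^p\,d\nu,\qquad
\mu_0^\top\Sigma_0^p\mu_0\to b_p:=\int s^p\varphi\,d\nu,\qquad b_0>0 .
$$

**Interpretation.** The measure $\nu$ is the limiting spectrum, and $\varphi$ describes how the signal is spread over it. Atoms and gaps are allowed, and blocks may have fewer than $d$ examples.

## 4 THE OPTIMAL CLASSIFICATION ERROR

### 4.1 Admissible sequences: key quantities

Take a finite sequence of machine indices and merge equal neighbors, obtaining $(i_1,\dots,i_r)$. The sequence is *$t$-admissible* if there are rounds $t_1<\dots<t_r\le t$ with $i_l\in J_{t_l}$ for all $l$. It then describes a route along which a vector can be passed by round $t$. *Admissible* means $T$-admissible. Subsequences of $t$-admissible sequences are $t$-admissible, and so is the empty sequence.

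Let $\mathbf i,\mathbf j$ be nonempty sequences. A *matching* is a pair of position lists $p_1<\dots<p_r$ and $q_1<\dots<q_r$, with $r\ge0$, such that $i_{p_l}=j_{q_l}$ for all $l$. Set $p_{r+1}=|\mathbf i|+1$ and $q_{r+1}=|\mathbf j|+1$. Define
$$
K(\mathbf i,\mathbf j)=\sum_{\text{matchings}}\beta(p_1,q_1)\prod_{l=1}^r\gamma_{i_{p_l}}\,a_{p_{l+1}-p_l+q_{l+1}-q_l},\tag{2}
$$
where $\beta(1,1)=1$, $\beta(p,q)=b_{p+q-3}$ for $p,q\ge2$, and $\beta=0$ otherwise. Finally, let
$$
\rho(\mathcal J)=\sup_\alpha\Big\{2\sum_{\mathbf j}\alpha_{\mathbf j}\,b_{|\mathbf j|-1}-\sum_{\mathbf i,\mathbf j}\alpha_{\mathbf i}\alpha_{\mathbf j}K(\mathbf i,\mathbf j)\Big\}.\tag{3}
$$
The supremum is over finitely supported real arrays indexed by nonempty admissible sequences.

### 4.2 Main result: ensembles are optimal

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, the following hold.

(i) Every sequence of protocols with schedule $\mathcal J$ and $B=o(d^2)$ satisfies
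$$
\liminf_{d\to\infty}\int\epsilon(O)\,dO\ \ge\ \Phi\big(-\sqrt{\rho(\mathcal J)}\big),
$$
where $dO$ is the Haar probability measure.

(ii) For every $\eta>0$, some stacked LSSVM ensemble with schedule $\mathcal J$, whose constants do not depend on $d$ or $O$, satisfies
$$
\limsup_{d\to\infty}\ \sup_O\epsilon(O)\ \le\ \Phi\big(-\sqrt{\rho(\mathcal J)}\big)+\eta .
$$

Thus $\Phi(-\sqrt{\rho(\mathcal J)})$ is the exact limiting minimax error.

**Outline of the proof.** Polynomials in the sample and population quantities converge to vectors of a Hilbert space (Supplement A). The averaged gradient of any classifier also defines a vector of this space, and we impose two constraints on it.

- The bit budget confines it to polynomials that follow admissible routes, even if the machines are told $O$ (Supplement B).
- The machines do not in fact know $O$, so it is annihilated by derivatives with respect to $O$ (Supplement C).

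Neither constraint alone detects any cost of splitting. The central step shows that together they leave only the admissible polynomials in the sample quantities (Supplement D). Stacked ensembles compute these (Supplement E), and the best of them has value (3) (Supplement F).

## 5 DISCUSSION

Suppose now that the blocks are equal, $d/n\to c_0$, and every machine speaks in every round. Then $\gamma_j=mc_0$, and we write $\rho_T(m)$ for (3). For a polynomial $g$, define
$$
\mathcal V_r(g)=\int\Big(g[s_1,\dots,s_r]^2+s_0\varphi(s_0)\,g[s_0,\dots,s_r]^2\Big)s_1^2\cdots s_r^2\;d\nu^{\otimes(r+1)},
$$
$$
\mathcal R_m(g)=\int(2g-sg^2)\varphi\,d\nu-\sum_{r\ge1}m^{r-1}c_0^r\,\mathcal V_r(g).
$$
The first term of $\mathcal R_m$ measures the quality of the direction $g(\Sigma)\mu$. The sum is the variance incurred in estimating that direction from split data.

### 5.1 The price of splitting

The nearest-centroid rule $w=\sum_j\hat\mu_j$ corresponds to constant $g$. Its value is $\rho_{\rm nc}=b_0^2/(b_1+c_0a_2)$.

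**Corollary 5.1.** We have $\rho_1(m)=\sup_g\mathcal R_m(g)$. Moreover:

1. If $\varphi(s)/(s\varphi(s)+c_0s^2)$ is $\nu$-almost everywhere constant, then $\rho_1(m)=\rho_{\rm nc}$ for every $m$.
2. Otherwise, $\rho_1(m)$ is strictly decreasing in $m$, and $0<\rho_1(m)-\rho_{\rm nc}\le C/m$.

The identity covariance falls under the first case. Any gain from increasing $m$ there is also available without splitting, through stronger regularization.

The Toeplitz covariance $(\Sigma_0)_{ik}=r^{|i-k|}$, with $0<r<1$ and $\mu_0$ a fixed multiple of $e_1$, falls under the second. Here $\nu$ is the law of $s=(1-r^2)/(1-2r\cos\vartheta+r^2)$ for uniform $\vartheta\in[0,\pi]$, and $\varphi\propto s\sin^2\vartheta$. A deterioration with $m$, like the one reported by Tiomoko et al. (2025), therefore persists under the best possible one-round method.

In the second case the exponent in $B=o(d^2)$ is sharp. With $O(d^2\log d)$ bits, the machines can write down their rounded data and attain $\rho_1(1)$.

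### 5.2 Several rounds

**Corollary 5.2.** Let $\rho_T^\circ=\sup_{\deg g<T}\mathcal R_1(g)$. There is a constant $C$, independent of $m$, such that
$$
\rho_T^\circ\le\rho_T(m)\le\rho_T^\circ+C/m .
$$

The value $\rho_T^\circ$ is that of the best linear combination of $T$ gradient iterates for the pooled squared loss. With many parts, each round buys one degree of the polynomial $g$, and unlimited local computation adds almost nothing.

### 5.3 Implications for model selection

The constants in Theorem 4.1(ii) depend on $(\nu,\varphi)$, but they can be chosen from the data. Enumerate the stacked ensembles with rational constants. Run the first $N_d\le d$ of them side by side, with $N_d\to\infty$ slowly enough that they use at most $d^{3/2}$ bits.

Let one speaker withhold $\lceil\sqrt d\,\rceil$ examples and write them down to precision $1/d$. By Hoeffding's inequality, the ensemble that does best on these examples is within $o(1)$ of the best candidate. A single protocol therefore attains the optimal error for all $(\nu,\varphi)$ at once.

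## 6 CONCLUSION

We determined the optimal error for classification from split Gaussian data with unknown covariance, and showed that LSSVM ensembles attain it. The lower bound also applies to the minimax error over any larger class of distributions, such as concentrated random vectors. Attainability is proved only for Gaussian data.

We have not treated unequal class covariances, signals carried by isolated eigenvalues, rates of convergence in $d$, or budgets of exact order $d^2$.

---

# Supplementary Materials

Let $O$ be Haar distributed. Multiply every training vector by its label. Given $O$, the resulting vectors are independent $\mathcal N(\mu,\Sigma)$, and the labels are independent of them and can be included in the seed. For the lower bound we fix, for each $d$, a seed that is no worse than average. Protocols are then deterministic.

## A Words and their limits

Write $\Omega=\Sigma^{-1}$, $S_j=C_j-\hat\mu_j\hat\mu_j^\top$ and $\xi_j=\hat\mu_j-\mu$. Block $j$ equals $\mu\mathbf 1^\top+\Sigma^{1/2}G_j$, where the $G_j$ are standard Gaussian matrices independent of each other and of $O$. Given $O$, all the $S_j$ and $\xi_j$ are independent. Moreover, $\xi_j\sim\mathcal N(0,\Sigma/n_j)$ and $S_j=\Sigma^{1/2}W_j\Sigma^{1/2}$, where $n_jW_j$ is standard Wishart with $n_j-1$ degrees of freedom. Let $\zeta\sim\mathcal N(0,I/d)$ be an independent auxiliary vector.

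A *matrix word* is a formal noncommutative real polynomial in $\Sigma,\Omega,S_1,\dots,S_m$. It is a *$j$-word* if it involves only $\Sigma,\Omega,S_j$. A *vector word* is a finite sum of matrix words applied to $\mu,\hat\mu_1,\dots,\hat\mu_m,\zeta$. The letters $\Sigma,\Omega,\mu$ have *owner* $0$, the letters $S_j,\hat\mu_j$ have owner $j$, and $\zeta$ has no owner.

We use three standard facts.

- **(A1)** The norm of each word is bounded in every $L^p$. Also $\|C_j\|\le C$ with probability tending to one.
- **(A2)** For each matrix word $P$, Wick's formula gives a Laurent polynomial $\bar P$, independent of $d$, with $\|\mathbb E[P\mid O]-\bar P(\Sigma)\|\to0$. This norm does not depend on $O$.
- **(A3)** For unit vectors $u,v$, the Gaussian Poincaré inequality gives $\operatorname{Var}(u^\top Pv\mid O)\le C/d$.

The limits are described by a Fock space, as in Shlyakhtenko (1997). Consider the real Hilbert space
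$$
\mathbb F=\bigoplus_{k\ge0}\ \bigoplus_{\mathbf i\in[m]^k}L^2(\nu^{\otimes(k+1)}),
$$
with components $F_{\mathbf i}(s_0,\dots,s_k)$. Let $\Sigma$ act as multiplication by the last variable. Let $\ell_j$ append the index $j$ and a dummy variable, so that $(\ell_jF)_{\mathbf ij}(s_0,\dots,s_{k+1})=F_{\mathbf i}(s_0,\dots,s_k)$ and all other components vanish. Then $\ell_j^*$ kills the level $k=0$, and
$$
\ell_i^*g(\Sigma)\ell_j=\delta_{ij}\int g\,d\nu.\tag{4}
$$
Represent $S_j$ by
$$
\Sigma^{1/2}(1+\sqrt{\gamma_j}\,\ell_j)(1+\sqrt{\gamma_j}\,\ell_j^*)\Sigma^{1/2}.
$$
Put $\tau(P)=\langle1,P1\rangle$, where $1$ is the constant function at level zero.

In $m+2$ orthogonal copies of $\mathbb F$, represent $\mu$, the $\xi_j$ and $\zeta$ by the level-zero functions $\sqrt\varphi$, $\sqrt{\gamma_js_0}$ and $1$, each in its own copy. Let $\mathcal H$ be the closure of the vector words. We write $\langle u,v\rangle$ for inner products in $\mathcal H$ and $u^\top v$ for those in $\mathbb R^d$.

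**Lemma A.1.** For words $P,u,v$, we have $d^{-1}\operatorname{Tr}P\to\tau(P)$ and $u^\top v\to\langle u,v\rangle$ in every $L^p$. For each $\omega\in\mathcal H$, the norm $\|\mathbf 1_I(S_j)\omega\|$ tends to zero as $\tau(\mathbf 1_I(S_j))\to0$, uniformly over Borel sets $I$.

*Proof.* The matrices $\Sigma,W_1,\dots,W_m$ are asymptotically free, and $W_j$ has the limiting Marchenko–Pastur law with mean $1$ and variance $\gamma_j$ (Voiculescu, 1991; Collins and Śniady, 2006).

The model has the same joint law. Indeed, $(1+\sqrt\gamma\,\ell)(1+\sqrt\gamma\,\ell^*)$ is the Jacobi matrix of this Marchenko–Pastur law. For freeness, expand an alternating product of centered elements into centered functions of $\Sigma$ and factors $\ell_j^p\ell_j^{*q}$ with $p+q>0$. Each term vanishes by (4), or has all its starred factors to the right of the unstarred ones. In both cases it is killed by $\tau$.

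Together with (A1) and (A3), this proves the statement on traces. It also shows that $\tau$ is tracial on words and that the level-zero part of $P1$ is $\bar P$. All our operators commute with multiplication by functions of $s_0$. Hence (A2) and (A3) give
$$
\mu^\top P\mu\to\int\bar P\varphi\,d\nu=\langle\mu,P\mu\rangle .
$$
The other inner products follow by conditioning on the matrices, since the $\xi_j$ and $\zeta$ are then independent centered Gaussian vectors.

Finally, let $\Pi=\mathbf 1_I(S_j)$. Traciality extends to bounded Borel functions of $S_j$, so $\|\Pi P1\|^2\le\|P\|^2\tau(\Pi)$. Since $\varphi$ is bounded, $\|\Pi v\|^2\le C_v\tau(\Pi)$ for every vector word $v$. The last claim follows by density. ∎

The *route* of a vector monomial is its sequence of nonzero owners, read from right to left. We use two families of subspaces:

- $\mathcal H_t$ is the closed span of the monomials that do not contain $\zeta$ and have a $t$-admissible route.
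- $\mathcal K_t\subset\mathcal H_t$ is the closed span of those that also contain no letter with owner $0$. In particular, $\mathcal K_0=\{0\}$.

**Relaying.** Suppose $z=P_k\cdots P_2z_1$ is a word in which machine $j_1$ can compute $z_1$ and machine $j_q$ can compute $P_q$. Suppose that neighboring indices are distinct and $(j_1,\dots,j_k)$ is $t$-admissible. By posting the successive partial products, the machines put a bounded vector $\tilde z$ on the board by round $t$. By Lemma A.1, $\|\tilde z-z\|\to0$ in every $L^p$. This adds $O(d\log d)$ bits to a protocol.

**Probes.** A *probe* is a uniformly bounded vector $\chi\in\mathbb R^d$ that is a function of $O$ and the messages. By a diagonal argument and the Riesz theorem, every subsequence of dimensions has a further subsequence along which
$$
\mathbb E[\chi^\top v]\to\langle\omega,v\rangle\quad\text{for all vector words }v,
$$
for some $\omega\in\mathcal H$ with $\|\omega\|\le\sup\|\chi\|$. We call $\omega$ a *limit* of the probe.

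## B The constraint imposed by communication

In this section only, all machines are told $O$. Let $\mathcal F_t$ be generated by $O$ and the first $t$ rounds. Given $O$, prescribing these messages restricts the blocks to a product set. The blocks are therefore independent given $\mathcal F_t$. The same holds if we also condition on one message of round $t+1$.

Call $P$ *centered* if $\bar P=0$. A *reduced word of type* $(j_1,\dots,j_k)$, with distinct neighbors, is a product $P_k\cdots P_2z_1$ in which each $P_q$ is a centered $j_q$-word. Its initial vector is either $z_1=P_1\mu$ with $P_1$ a centered $j_1$-word, or $z_1=P_1\xi_{j_1}$ with $P_1$ any $j_1$-word.

Every vector word without $\zeta$ is a sum of reduced words and a word $g(\Sigma)\mu$. To see this, multiply by one letter at a time, write the leftmost factor as $(P-\bar P(\Sigma))+\bar P(\Sigma)$, and absorb functions of $\Sigma$ into the next factor.

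Say that $z$ is *hidden* from a σ-field if $\mathbb E\|\Pi z\|^2\to0$ for every sequence of orthogonal projections $\Pi$ that are measurable with respect to it and have rank at most a deterministic $o(d)$.

**Lemma B.1.** For every schedule, possibly empty, and every protocol with $B=o(d^2)$, a reduced word of inadmissible type is hidden from $\mathcal F_T$.

*Proof.* We first record a consequence of (A2) and (A3). Let $P$ be a centered $j$-word, evaluated on a Gaussian matrix independent of $(O,\Pi,v)$, where $\|v\|\le C$. Then
$$
\mathbb E\|\Pi Pv\|^2\le C\,\mathbb E[\operatorname{rank}\Pi]/d+o(1).\tag{5}
$$

We induct on the length $k$ of the type. If $k=1$, machine $j_1$ never speaks. Then (5) covers $P_1\mu$, and conditioning on $P_1$ gives $\mathbb E\|\Pi P_1\xi_{j_1}\|^2\le C\,\mathbb E[\operatorname{rank}\Pi]/d$.

Let $k\ge2$. Write $z=Pz'$ with $P=P_k$, and let $j=j_k$. We may assume that $z'$ has admissible type. Otherwise, append rounds $\{j_1\},\dots,\{j_{k-1}\}$ one at a time and stop as soon as it does. The type of $z$ is then still inadmissible.

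Let $t$ be the first round at which the type of $z'$ is admissible. Machine $j$ is silent after round $t$. Enlarge the protocol by relaying $z'$, so that machine $j_{k-1}$ posts $\tilde z'$ in round $t$. By induction, $z'$ is hidden from $\mathcal F_{t-1}$, and hence so is $\tilde z'$.

*Coupling.* Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and the message, if any, of machine $j$ in round $t$. The relative entropy of the law of $G_j$ given $\mathcal G$, with respect to the standard Gaussian law, has mean at most $B\log2$.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. Using $G_j$, $\mathcal G$ and fresh randomness, we can therefore construct a standard Gaussian matrix $G'$, independent of $\mathcal G$, with
$$
\mathbb E\|G_j-G'\|_F^2\le2B\log2 .
$$
Conditional independence of the blocks gives two further properties.

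(a) $G'$ is independent of $\mathcal F_T$, because $\mathcal F_T$ is determined by $\mathcal G$ and the other blocks.

(b) $(G_j,G')$ and $\tilde z'$ are independent given $\mathcal F_{t-1}$, because $j\ne j_{k-1}$.

Let $P'$ be $P$ evaluated on $G'$. By (a) and (5), $P'\tilde z'$ is hidden from $\mathcal F_T$. It remains to prove $\mathbb E\|\Delta\tilde z'\|^2\to0$ for $\Delta=P-P'$.

*The remainder.* Telescoping the factors of $P$ gives
$$
\|\Delta\|_F\le Cd^{-1/2}\big(1+d^{-1/2}\|G_j\|+d^{-1/2}\|G'\|\big)^C\|G_j-G'\|_F .
$$
Thus $\|\Delta\|_F^2/d\to0$ in probability. By (A1), $\mathbb E\|\Delta\|_F^2\le\delta_d^2\,d$ for some positive $\delta_d\to0$.

The matrix $\Gamma=\mathbb E[\tilde z'\tilde z'^\top\mid\mathcal F_{t-1}]$ has bounded trace. Let $\Pi_0$ project onto its eigenspaces with eigenvalues above $1/(d\delta_d)$. The rank of $\Pi_0$ is at most $Cd\delta_d$. Since $\tilde z'$ is bounded and hidden from $\mathcal F_{t-1}$, Hölder's inequality gives $\mathbb E\|\Delta\Pi_0\tilde z'\|^2\to0$. By (b),
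$$
\mathbb E\|\Delta(I-\Pi_0)\tilde z'\|^2=\mathbb E\operatorname{Tr}\big(\Delta^\top\Delta(I-\Pi_0)\Gamma\big)\le\delta_d .\qquad∎
$$

**Proposition B.2.** If $B=o(d^2)$, every limit $\omega$ of a probe belongs to $\mathcal H_T$.

*Proof.* Let $\mathcal A\subset\mathcal H_T$ be the closed span of the words $g(\Sigma)\mu$ and the reduced words of admissible type. Apply Lemma B.1 to the projections onto $\chi$, onto $g(\Sigma)\mu$, and onto a relayed admissible reduced word. It shows that every inadmissible reduced word is orthogonal to both $\omega$ and $\mathcal A$. By independence, so is every word $P\zeta$. The component of $\omega$ orthogonal to $\mathcal A$ is then orthogonal to all words, so it vanishes. ∎

## C The constraint imposed by the unknown covariance

For an antisymmetric matrix $A$, let $\nabla_A^l$ denote the derivative at $\theta=0$ under the following rotation. If $l=0$, replace $O$ by $e^{\theta A}O$ and hold the data fixed. If $l\in[m]$, multiply block $l$ by $e^{\theta A}$ and hold everything else fixed.

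Let $v=L_1\cdots L_k$ be a monomial with owners $o_1,\dots,o_k$. Positions $0$ and $k+1$ have no owner. Put
$$
\varepsilon_p^l=\mathbf 1\{o_p=l\}-\mathbf 1\{o_{p-1}=l\},\qquad L_{<p}=L_1\cdots L_{p-1},\qquad L_{\ge p}=L_p\cdots L_k .
$$
Then $\nabla_A^lv=\sum_p\varepsilon_p^lL_{<p}AL_{\ge p}$. Here $p$ runs up to $k$ for vectors and up to $k+1$ for matrices. For a matrix word $Q$, define linear maps on formal words by
$$
\mathsf D_Q^lv=\sum_p\varepsilon_p^l\,\tau(QL_{<p})\,L_{\ge p},\qquad \mathsf D^l=\mathsf D_1^l .
$$
The definition gives
$$
\mathsf D_Q^l(Pv)=(\mathsf D_Q^lP)v+\mathsf D_{QP}^lv,\tag{6}
$$
$$
\sum_{l=0}^m\mathsf D^lv=v\quad\text{for vector words without }\zeta.\tag{7}
$$
Define bounded skew-adjoint operators on $\mathcal H$ by
$$
\Xi_jv=\gamma_j^{-1}\Big([S_j,\Omega]v+\langle\Omega\xi_j,v\rangle\hat\mu_j-\langle\hat\mu_j,v\rangle\Omega\xi_j\Big),\qquad\Xi_0=-\sum_{j=1}^m\Xi_j .
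$$

**Lemma C.1.**

(i) For vector words $v,z$, we have $\langle\mathsf D^lv,z\rangle=\langle v,(\mathsf D^l-\Xi_l)z\rangle$.

(ii) For all $i,l,Q,R$, there is a matrix word $Y$ with $\mathsf D_Q^i\mathsf D_R^l=\mathsf D_Y^i$ on vector words.

(iii) Each $\mathsf D_Q^l$ defines a bounded operator on $\mathcal H$.

*Proof.* (i) Let $E_{\alpha\beta}=e_\alpha e_\beta^\top-e_\beta e_\alpha^\top$. For a vector-valued function $v$, set
$$
(\mathcal D^lv)_\beta=\frac1d\sum_\alpha(\nabla^l_{E_{\alpha\beta}}v)_\alpha .
$$
A term $UAu$ of $\nabla_A^lv$ contributes $d^{-1}(\operatorname{Tr}U)u-d^{-1}U^\top u$. For words, it follows that $\mathcal D^lv-\mathsf D^lv\to0$ in $L^2$.

With respect to Haar measure times Lebesgue measure, the joint density of $O$ and the data is
$$
f\propto\exp\Big(-\tfrac12\sum_i(x_i-\mu)^\top\Omega(x_i-\mu)\Big).
$$
Differentiating gives $\nabla^j_{E_{\alpha\beta}}\log f=d\,(\hat\Xi_j)_{\alpha\beta}$, where
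$$
\hat\Xi_j=\frac{n_j}d\big([S_j,\Omega]+\hat\mu_j\xi_j^\top\Omega-\Omega\xi_j\hat\mu_j^\top\big).
$$
Since $f$ is invariant under a common rotation, the corresponding matrix for $l=0$ is $\hat\Xi_0=-\sum_j\hat\Xi_j$.

Each rotation preserves the reference measure, so $\nabla^l_{E_{\alpha\beta}}(v_\alpha z_\beta f)$ integrates to zero. Summing over $\alpha,\beta$ gives
$$
\mathbb E\big[(\mathcal D^lv)^\top z\big]=\mathbb E\big[v^\top(\mathcal D^lz-\hat\Xi_lz)\big].\tag{8}
$$
Now let $d\to\infty$.

(ii) By (6) and (i),
$$
\langle\mathsf D_R^lv,z\rangle=\big\langle v,\ R^\top(\mathsf D^l-\Xi_l)z-(\mathsf D^lR)^\top z\big\rangle .
$$
Take $v=V\zeta$ and $z=Q^\top\zeta$. The finite-rank part of $\Xi_l$ kills $z$. We obtain a matrix word $Y_0$ such that $\tau(Q\,\mathsf D_R^lV)=\tau(Y_0V)$ for all matrix words $V$.

For a vector monomial $v$, the coefficient of $L_{\ge p}$ in $\mathsf D_Q^i\mathsf D_R^lv$ is
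$$
\varepsilon_p^i\sum_{q<p}\varepsilon_q^l\,\tau(RL_{<q})\,\tau(QL_q\cdots L_{p-1})+\varepsilon_p^l\mathbf 1\{o_p=i\}\,\tau(Q)\tau(RL_{<p}).
$$
The sum over $q$ equals $\tau(Y_0L_{<p})+\mathbf 1\{o_{p-1}=l\}\tau(Q)\tau(RL_{<p})$. Also
$$
\varepsilon_p^i\mathbf 1\{o_{p-1}=l\}+\varepsilon_p^l\mathbf 1\{o_p=i\}=\delta_{il}\,\varepsilon_p^i .
$$
So (ii) holds with $Y=Y_0+\delta_{il}\tau(Q)R$.

(iii) Write $\mathsf D=\mathsf D^l$ and $\Xi=\Xi_l$. By (ii) and (6), $\mathsf D^2v=\mathsf D(Yv)-(\mathsf DY)v$ for a fixed word $Y$. Applying (i) twice gives
$$
\|\mathsf Dv\|^2=\langle(\mathsf D-\Xi)v,Yv\rangle-\langle v,(\mathsf DY)v\rangle-\langle v,\Xi\mathsf Dv\rangle\le C\|v\|\big(\|\mathsf Dv\|+\|v\|\big).
$$
Hence $\|\mathsf Dv\|\le C'\|v\|$. In particular, $\mathsf D$ is well defined on $\mathcal H$. Equation (6) gives the claim for $\mathsf D_Q^l$. ∎

Define
$$
\mathcal Z=\bigcap_Q\ker\mathsf D_Q^0 .
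$$
This closed subspace contains every $\mathcal K_t$. It is invariant under each $\mathsf D^l$ by (ii), and under each $S_j$ by (6).

**Proposition C.2.** Suppose the messages are functions of the data alone. Let $\chi$ be a probe that is smooth in $O$, with $\sum_{\alpha,\beta}\|\nabla^0_{E_{\alpha\beta}}\chi\|^2\le C$. Then every limit $\omega$ of $\chi$ belongs to $\mathcal Z$.

*Proof.* For $l=0$, identity (8) needs no regularity in the data. Apply it to $v=Q\chi$ and a word $z$. By Cauchy–Schwarz, the part of $\mathcal D^0(Q\chi)$ in which the derivative falls on $\chi$ has squared norm at most $C\|Q\|^2/d$. The rest equals $(\mathsf D^0Q)\chi+o_{L^2}(1)$. In the limit,
$$
\langle(\mathsf D^0Q)\omega,z\rangle=\langle Q\omega,(\mathsf D^0-\Xi_0)z\rangle=\langle\mathsf D^0(Q\omega),z\rangle .
$$
By (6), this says $\mathsf D_Q^0\omega=0$. ∎

## D Combining the two constraints

**Proposition D.1.** For every $0\le t\le T$, we have $\mathcal H_t\cap\mathcal Z=\mathcal K_t$.

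*Proof.* Only the inclusion $\subset$ needs proof. We induct on $t$. The operator $\mathsf D^0$ is the identity on $\mathcal H_0$, which settles $t=0$.

**Step 1: isolate the last speaker.** For $j\in J_t$, let $\mathcal H_{t,j}$ be the closed span of the monomials $Pu$, where $P$ is a $j$-word and $u$ is either $\hat\mu_j$ or a generating monomial of $\mathcal H_{t-1}$. These spaces contain $\mathcal H_{t-1}$, and their sum is dense in $\mathcal H_t$.

The map $\mathsf D^l$ replaces a monomial by suffixes that start at, or just after, a letter owned by $l$. Consequently,
$$
\mathsf D^j\mathcal H_{t,j}\subset\mathcal H_{t,j},\qquad \mathsf D^l\mathcal H_{t,j}\subset\mathcal H_{t-1}\quad(l\in[m],\ l\ne j).\tag{9}
$$
By (7), any $\omega\in\mathcal H_t\cap\mathcal Z$ equals $\sum_{l\ge1}\mathsf D^l\omega$. The $l$-th term lies in $\mathcal H_{t,l}\cap\mathcal Z$ if $l\in J_t$. Otherwise it lies in $\mathcal H_{t-1}\cap\mathcal Z=\mathcal K_{t-1}$.

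It therefore suffices to fix $j\in J_t$ and treat $\mathcal W=\mathcal H_{t,j}\cap\mathcal Z$. Write $S=S_j$. Let $\mathcal C$ be the closed span of the vectors $S^pu$, with $p\ge0$ and $u\in\mathcal K_{t-1}\cup\{\hat\mu_j\}$. Then $\mathcal C\subset\mathcal W\cap\mathcal K_t$. Both $\mathcal C$ and $\mathcal W$ are invariant under $S$, and hence under its spectral projections.

Put $\mathsf E=I-\mathsf D^j$. By (7), (9), the induction hypothesis and Lemma C.1,
$$
\mathsf E\mathcal W\subset\mathcal K_{t-1}\subset\mathcal C,\qquad\mathsf E^*=\mathsf E+\Xi_j.\tag{10}
$$
Let $\omega\in\mathcal W$ be orthogonal to $\mathcal C$. We must show that $\omega=0$.

**Step 2: localize in the spectrum of $S$.** Let $z$ be a vector word without $\zeta$, and let $z'$ be its component orthogonal to $\mathcal C$. Let $\Pi$ be the spectral projection of $S$ on an interval of length $\delta$ containing a point $s$.

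The vectors $\Pi z'$ and $\Pi\omega$ are orthogonal to $\mathcal C$, and in particular to $\hat\mu_j$. By (10),
$$
\langle\mathsf E\Pi z,\Pi\omega\rangle=\langle\mathsf E\Pi z',\Pi\omega\rangle=\langle\Pi z',\Xi_j\Pi\omega\rangle=\gamma_j^{-1}\langle\Pi z',[S-s,\Omega]\Pi\omega\rangle .
$$
The commutator is skew-adjoint, so we may replace $z'$ by $z'-\omega$ in the last expression. Since $\|(S-s)\Pi\|\le\delta$, we get
$$
|\langle\mathsf E\Pi z,\Pi\omega\rangle|\le C\delta\,\|\Pi(z'-\omega)\|\,\|\Pi\omega\|,\tag{11}
$$
with $C$ independent of $z$.

We now evaluate the left side directly. For a polynomial $F$ in $S$, (6) gives $\mathsf EFz=\tau(F)z-\mathsf D_F^jz$. For a monomial $z$,
$$
\mathsf D_F^jz=\sum_{z=USv}\Big(\tau(FU)(S-s)v-\tau\big(FU(S-s)\big)v\Big)+(\text{a multiple of }\hat\mu_j),
$$
where the sum runs over the occurrences of $S$ in $z$. By bounded pointwise approximation, the resulting formula for $\mathsf EFz$ also holds for $F=\Pi$.

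Traciality gives $|\tau(\Pi U)|\le\|U\|\tau(\Pi)$ and $|\tau(\Pi U(S-s))|\le\delta\|U\|\tau(\Pi)$. Combining this with (11), we find for every word $z$ without $\zeta$ that
$$
\tau(\Pi)\langle z,\Pi\omega\rangle\le C\delta\,\|\Pi(z'-\omega)\|\,\|\Pi\omega\|+C_z\,\delta\,\tau(\Pi)\sum_v\|\Pi v\|\,\|\Pi\omega\|.\tag{12}
$$
Here $v$ ranges over a finite set that depends only on $z$.

**Step 3: sum over the spectrum.** Partition $[0,\|S\|]$ into intervals of length $\delta$. Fix $\eta>0$, and call an interval *light* if its projection satisfies $\tau(\Pi)<\eta\delta$. The sum $\Pi_*$ of the light projections has $\tau(\Pi_*)\le\eta\|S\|$.

For the other intervals, divide (12) by $\tau(\Pi)$ and add. Cauchy–Schwarz and $\|z'-\omega\|\le\|z-\omega\|$ give
$$
\|\omega\|^2\le\|\Pi_*\omega\|^2+(1+C/\eta)\,\|z-\omega\|\,\|\omega\|+C_z'\,\delta\,\|\omega\| .
$$
By Lemma A.1, the first term on the right tends to zero with $\eta$, uniformly in $\delta$. Let $\delta\to0$, then $z\to\omega$, and then $\eta\to0$. We obtain $\omega=0$. ∎

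## E The classification error

Define
$$
\rho=\max_{w\in\mathcal K_T}\big\{2\langle w,\mu\rangle-\langle w,\Sigma w\rangle\big\}.\tag{13}
$$
Supplement F shows that $\rho=\rho(\mathcal J)$. Since $\Sigma\succeq\sigma_-I$, there is a maximizer $w^\star$. It satisfies
$$
\mu-\Sigma w^\star\perp\mathcal K_T,\qquad\langle w^\star,\mu\rangle=\langle w^\star,\Sigma w^\star\rangle=\rho>0 .
$$
For $\eta>0$, choose a finite combination $w$ of the generating monomials of $\mathcal K_T$ with $\|w-w^\star\|\le\eta$.

### E.1 Proof of Theorem 4.1(i)

Enlarge the protocol by relaying each monomial of $w$. This does not require knowledge of $O$. The board now determines a bounded vector $\tilde w$ with $\tilde w-w\to0$ in $L^2$.

For the output classifier $h$, let
$$
\psi(v,\Sigma)=\tfrac14\,\mathbb E_g\big[h(v+\Sigma^{1/2}g)-h(-v-\Sigma^{1/2}g)\big],\qquad g\sim\mathcal N(0,I).
$$
Then $\frac12-\psi(v,\Sigma)$ is the error of $h$ on the classes $\mathcal N(\pm v,\Sigma)$. For $v=\Sigma\tilde w$, it is at least the Bayes error $\Phi(-\sqrt{\tilde w^\top\Sigma\tilde w})$.

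Interpolate between this mean and the true one by setting
$$
v_\theta=\theta\mu+(1-\theta)\Sigma\tilde w,\qquad\chi=\int_0^1\nabla_v\psi(v_\theta,\Sigma)\,d\theta .
$$
Then
$$
\int\epsilon(O)\,dO\ \ge\ \mathbb E\,\Phi\big(-\sqrt{\tilde w^\top\Sigma\tilde w}\big)-\mathbb E\big[\chi^\top(\mu-\Sigma\tilde w)\big].\tag{14}
$$

We check the hypotheses of Proposition C.2. Since $|h|\le1$, Bessel's inequality for Hermite polynomials gives $\|\nabla_v^k\psi\|_F\le\sqrt{k!}\,\sigma_-^{-k/2}$. In particular, $\chi$ is a probe with $\|\chi\|\le\sigma_-^{-1/2}$. The heat equation $\partial_\Sigma\psi=\frac12\nabla_v^2\psi$ gives
$$
\nabla_A^0\chi=\int_0^1\Big(\nabla_v^2\psi\cdot\big(\theta A\mu+(1-\theta)[A,\Sigma]\tilde w\big)+\tfrac12\nabla_v^3\psi\cdot[A,\Sigma]\Big)\,d\theta .
$$
As a linear function of $A$, each term composes a map of bounded Hilbert–Schmidt norm with a map of bounded operator norm. The matrices $E_{\alpha\beta}/\sqrt2$ with $\alpha<\beta$ are orthonormal. Hence $\sum_{\alpha,\beta}\|\nabla^0_{E_{\alpha\beta}}\chi\|^2\le C$.

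Pass to a subsequence that attains the lower limit of the error and along which $\chi$ has a limit $\omega$. Propositions B.2, C.2 and D.1 give $\omega\in\mathcal K_T$. The last expectation in (14) therefore converges to
$$
\langle\omega,\mu-\Sigma w\rangle=\langle\omega,\Sigma(w^\star-w)\rangle\le\sigma_-^{-1/2}\sigma_+\eta .
$$
The first converges to $\Phi(-\sqrt{\langle w,\Sigma w\rangle})$. Letting $\eta\to0$ completes the proof. ∎

### E.2 Proof of Theorem 4.1(ii)

Ignore rounding at first. Call a random vector *reachable by round $t$* if, for every tolerance, some stacked ensemble using the first $t$ rounds approximates it within that tolerance with probability tending to one. Reachable vectors form a linear space.

Let $j\in J_t$, and let $u$ be either $\hat\mu_j$ or a word reachable by round $t-1$. By (1),
$$
w_j(\lambda,0)=(C_j+\lambda I)^{-1}\hat\mu_j,\qquad w_j(\lambda,w_0)-w_j(\lambda,0)=\lambda(C_j+\lambda I)^{-1}w_0 .
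$$
The functions $(s+\lambda)^{-1}$ with $\lambda>0$ span a dense subspace of the continuous functions on any interval $[0,C]$. By (A1), each $C_j^pu$ is therefore reachable by round $t$. So is
$$
S_j^pu=C_j^pu-\sum_{q=0}^{p-1}\big(\hat\mu_j^\top S_j^{p-1-q}u\big)\,C_j^q\hat\mu_j ,
$$
because its scalar coefficients converge to constants. By induction on $t$, the word $w$ is reachable by round $T$.

A linear rule with weight $\hat w$ has error $\Phi(-\hat w^\top\mu/\sqrt{\hat w^\top\Sigma\hat w})$. By Lemma A.1, this is asymptotically as close to $\Phi(-\sqrt\rho)$ as we wish when $\eta$ and the tolerance are small.

The unrounded ensemble is rotation equivariant, so its error does not depend on $O$. Its vectors are bounded with probability tending to one, and (1) is 1-Lipschitz in $w_0$. On that event, posting changes the output by $O(d^{-1/2})$, uniformly in $O$. ∎

## F Explicit formulas

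### F.1 Identification of $\rho$

In the Fock space, put
$$
A_j=\Sigma+\sqrt{\gamma_j}\,\Sigma^{1/2}\ell_j\Sigma^{1/2},\qquad R_j=\sqrt{\gamma_j}\,\Sigma^{-1/2}\ell_j^*\Sigma^{1/2}.
$$
Then $S_j=A_j(1+R_j)$. By (4), $R_j\Sigma^pA_i=R_j\Sigma^{p+1}+\delta_{ij}\gamma_ja_{p+1}$. Also $R_j\Sigma^p\hat\mu_i=0$.

For $\mathbf j=(j_1,\dots,j_k)$, define $u_{\mathbf j}=A_{j_k}\cdots A_{j_2}\hat\mu_{j_1}$. The preceding relations give
$$
S_ju_{\mathbf j}=u_{\mathbf jj}+\gamma_j\sum_{q\ge2:\ j_q=j}a_{k-q+1}\,u_{(j_1,\dots,j_q)}.\tag{15}
$$
Thus $S_{j_k}\cdots S_{j_2}\hat\mu_{j_1}$ equals $u_{\mathbf j}$ plus a combination of vectors $u_{\mathbf i}$ indexed by proper subsequences of $\mathbf j$. By triangularity, the admissible $u_{\mathbf j}$ have closed span $\mathcal K_T$.

Expand $u_{\mathbf j}$ using $\hat\mu_{j_1}=\mu+\xi_{j_1}$ and the two summands of each $A_{j_q}$. Let $p_1<\dots<p_r$ be the positions at which the second summand is chosen. The term with $r=0$ gives $\langle u_{\mathbf j},\mu\rangle=b_{k-1}$.

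In $\langle u_{\mathbf i},\Sigma u_{\mathbf j}\rangle$, two terms are orthogonal unless their chosen positions form a matching and both or neither contain position $1$. For such a pair, each matched position contributes its $\gamma$. The variable following the $l$-th matched position has exponent $p_{l+1}-p_l+q_{l+1}-q_l$. The initial variable attached to $\mu$, when present, contributes $b_{p_1+q_1-3}$. This gives $\langle u_{\mathbf i},\Sigma u_{\mathbf j}\rangle=K(\mathbf i,\mathbf j)$, so (13) equals (3). ∎

### F.2 Proofs of the corollaries

Let $\gamma_j=mc_0$. For a finite admissible combination $w=\sum\alpha_{\mathbf j}u_{\mathbf j}$, put $g(s)=\sum\alpha_{\mathbf j}s^{|\mathbf j|-1}$. Then $\langle w,\mu\rangle=\int g\varphi\,d\nu$. Grouping the expansion above by the sequence $\mathbf i$ of indices at the chosen positions gives
$$
\langle w,\Sigma w\rangle=\int sg^2\varphi\,d\nu+\sum_{r\ge1}(mc_0)^r\sum_{\mathbf i\in[m]^r}\int\big(U_{\mathbf i}^2+s_0\varphi(s_0)V_{\mathbf i}^2\big)s_1^2\cdots s_r^2\,d\nu^{\otimes(r+1)}.
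$$
The polynomial $U_{\mathbf i}(s_1,\dots,s_r)$ collects the terms that contain position $1$, and $V_{\mathbf i}(s_0,\dots,s_r)$ collects the others. Both vanish unless $\mathbf i$ is admissible.

Divided differences of monomials are complete homogeneous polynomials. Hence
$$
\sum_{\mathbf i}U_{\mathbf i}=g[s_1,\dots,s_r],\qquad\sum_{\mathbf i}V_{\mathbf i}=g[s_0,\dots,s_r].
$$
If $N_r$ is the number of admissible sequences of length $r$, Cauchy–Schwarz gives
$$
2\langle w,\mu\rangle-\langle w,\Sigma w\rangle\le\int(2g-sg^2)\varphi\,d\nu-\sum_{r\ge1}\frac{(mc_0)^r}{N_r}\mathcal V_r(g).\tag{16}
$$

**Proof of Corollary 5.2.** Let $\bar A$ and $\bar\mu$ be the averages of the $A_j$ and of the $\hat\mu_j$. If $\deg g<T$, then $g(\bar A)\bar\mu$ is an admissible combination. For each $r$, its polynomials $U_{\mathbf i}$ and $V_{\mathbf i}$ do not depend on $\mathbf i\in[m]^r$, so its value is $\mathcal R_1(g)$. This proves the lower bound. Averaging (15) also shows that these vectors span the same space as the first $T$ pooled gradient iterates started from zero.

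For the upper bound, note that $N_r\le m^r$ for all $r$. If $r>T$, two neighbors among the first $T+1$ indices must coincide, so $N_r\le Tm^{r-1}$. Define seminorms by
$$
M(g)^2=\int sg^2\varphi\,d\nu+\sum_{r\le T}c_0^r\mathcal V_r(g),\qquad\delta(g)^2=\sum_{r>T}c_0^r\mathcal V_r(g).
$$
By (16),
$$
\rho_T(m)\le\sup_g\Big\{2\int g\varphi\,d\nu-M(g)^2-\frac mT\delta(g)^2\Big\}.
$$
Since $|\int g\varphi\,d\nu|\le CM(g)$, only polynomials with $M(g),\delta(g)\le C$ matter.

Draw independent nodes $z_1,\dots,z_T$ from $\nu$. Let $g_0$ be the expectation of the Hermite interpolant of $g$ at these nodes, so that $\deg g_0<T$. Newton's formula gives
$$
g(s)-g_0(s)=\mathbb E\Big[g[z_1,\dots,z_T,s]\prod_{i=1}^T(s-z_i)\Big].
$$
By the product rule for divided differences, those of $g-g_0$ of order at most $T$ are bounded in $L^2$ by those of $g$ of orders $T,\dots,2T$. Hence $M(g-g_0)\le C\delta(g)$. As $\delta(g_0)=0$, the objective is at most
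$$
\mathcal R_1(g_0)+C\delta(g)-\frac mT\delta(g)^2\le\rho_T^\circ+C'/m .\qquad∎
$$

**Proof of Corollary 5.1.** For $T=1$ we have $N_r=m$, and $w=m^{-1}\sum_jg(A_j)\hat\mu_j$ gives equality in (16). This proves the formula. Corollary 5.2 gives $\rho_1(m)\le\rho_{\rm nc}+C/m$.

The best constant is $g_*=b_0/(b_1+c_0a_2)$. The functional $\mathcal R_m$ is concave, and its derivative at $g_*$ in a polynomial direction $e$ is
$$
2\int e\,\big(\varphi-g_*(s\varphi+c_0s^2)\big)\,d\nu .
$$
So $\rho_1(m)=\rho_{\rm nc}$ exactly when the ratio in the statement is constant. This condition does not depend on $m$.

Finally, $\mathcal R_m(g)\ge\mathcal R_{m+1}(g)+c_0^2\mathcal V_2(g)$, so $\rho_1$ is nonincreasing. Suppose $\rho_1(m)=\rho_1(m+1)$, and let $g_k$ be a maximizing sequence for $\mathcal R_{m+1}$. It is bounded in $L^2(\nu)$, and $\operatorname{Var}_\nu(g_k)\le C\mathcal V_2(g_k)\to0$. Therefore
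$$
\rho_1(m+1)\le\limsup_k\int\big((2g_k-sg_k^2)\varphi-c_0s^2g_k^2\big)\,d\nu\le\rho_{\rm nc}.
$$
This can happen only in the first case. ∎
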